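# Scaling Kernels on von Neumann Algebras: The Compatibility Condition and Explicit Bounds

Claude

*Autonomous unpublished manuscript*

Let $M$ and $N$ be von Neumann algebras with faithful normal semifinite traces, let $k\in M\bar\otimes N$ be positive, and let $\alpha$ and $\beta$ be faithful densities of trace one. The *DAD* problem $(k,\alpha,\beta)$ is to find $f$ and $g$ such that $(f\otimes g)^*k(f\otimes g)$ has marginals $\alpha$ and $\beta$. Assuming that the two partial averages of $k$ are bounded below, we prove that there is a solution which is triangular with respect to the spectral projections of $\alpha$ and $\beta$ if and only if the null space of $k$ satisfies a compatibility condition. A criterion for arbitrary solutions follows. The commutative case is Nussbaum's *DAD* theorem without the technical hypotheses which he suspected to be unnecessary. If unbounded factors are allowed, the lower bound can be dropped for $B(\ell^2)$, and also for finite traces with $\alpha=\beta=1$, where $k$ need only be integrable. In the latter setting, for bounded kernels which have partial averages bounded below and are strictly compatible, we estimate the condition numbers of the factors explicitly. The exponent in the estimate is optimal up to an absolute constant.

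## 1. Introduction

The matrix *DAD* problem is to multiply the rows and columns of a nonnegative matrix by positive numbers so as to obtain given row and column sums. Sinkhorn [22] solved the doubly stochastic case for positive matrices. When zeros are present, solvability depends only on their position. The criterion was found in [4, 23] for the doubly stochastic case, and the general case is treated by Menon and Schneider [17].

For finite measure spaces $(S,\mu)$ and $(T,\nu)$ and a bounded kernel $k\ge0$, one looks for positive integrable $x$ and $y$ with
$$x(s)\int k(s,t)y(t)\,\nu(dt)=\alpha(s),\qquad y(t)\int k(s,t)x(s)\,\mu(ds)=\beta(t).\tag{1.1}$$
Nussbaum [19, Theorem 3.9] proved that a necessary "compatibility condition" on the zeros of $k$ is sufficient, under two further hypotheses. First, $k$ is bounded away from zero on finitely many rectangles whose sides cover $S$ and $T$. Second, $k$ dominates a kernel with the same zeros which induces a compact operator between $L^\infty$ spaces. He suggested that a positive lower bound on the row and column integrals of $k$ might replace both. He also asked for explicit bounds on solutions [19, Remark 5.11]. Other existence theorems for (1.1) start from a coupling of finite entropy [3, 6, 21] or from a strictly positive kernel [10].

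The matrix problem also has a noncommutative form, called operator scaling. Here $k$ is a positive semidefinite matrix on a tensor product (equivalently, a completely positive map), and one wants invertible $f$ and $g$ such that
$$(f\otimes g)^*k(f\otimes g)\ \text{ has marginals }\alpha\text{ and }\beta,\tag{1.2}$$
the marginals being the partial traces. For scalar $\alpha$ and $\beta$, solvability was characterized by Gurvits [11] and Cariello [5], even for maps which are merely positive. For completely positive maps their criterion is King's polystability [15], an instance of the Kempf–Ness theory [14]. General marginals were considered by Georgiou and Pavon [9], and Friedland [8] proved existence for positivity improving maps. Franks [7] characterized approximate solvability, first by triangular and then by arbitrary matrices. All of this work is finite dimensional.

We study (1.2) on arbitrary semifinite von Neumann algebras. This includes (1.1), matrix valued kernels, operators on Hilbert space, and algebras of type II. Our main result, Theorem 3.12, gives a necessary and sufficient condition for exact solvability when $k$ is bounded and satisfies the analogue of the lower bound proposed by Nussbaum. Its commutative case confirms his suggestion. Theorems 2.13 and 3.15 dispense with the lower bound, at the price of unbounded factors, for finite traces with $\alpha=\beta=1$ and for $B(\ell^2)$, respectively. Theorem 5.1 gives explicit bounds and answers Nussbaum's question.

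The earlier methods do not apply directly. Entropy minimization leads to operators $\exp(\log k+x\otimes1+1\otimes y)$, which need not have the form in (1.2). The finite dimensional proofs use local compactness and the finiteness of chains of subspaces. We use instead an estimate for the spectral distributions of the factors, which gives compactness in measure, and a rank argument which excludes continuous decompositions of $k$.

Section 2 treats finite traces with $\alpha=\beta=1$. Its plan, to regularize $k$ and to split it into indecomposable pieces, comes from [19]. Section 3 reduces general marginals to this case by a continuous version of a construction of Franks [7]. Section 4 verifies the compatibility condition in two situations. Section 5 concerns the size of solutions and their dependence on $k$.

## 2. *DAD* Theorems when the Traces Are Finite and $\alpha=\beta=1$

The following assumption is in force throughout this section.

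**Hypothesis 2.1.** *$M$ and $N$ are von Neumann algebras with faithful normal tracial states $\mu$ and $\nu$, $\rho=\mu\otimes\nu$, and $k$ is a positive element of $L^1(M\bar\otimes N,\rho)$.*

We recall some standard facts [18, 24]. The closed, densely defined operators affiliated with $M$ form a topological $*$-algebra $L^0(M)$, which is complete and metrizable for convergence in measure. If positive $x_n$ converge in measure to $x$, then $h(x_n)\to h(x)$ in measure for every continuous $h$ on $[0,\infty)$ [25]. Projections satisfy
$$\mu(p\vee q)+\mu(p\wedge q)=\mu(p)+\mu(q).$$
Let $l(f)$ be the range projection of $f$. Then $\mu(l(f))=\mu(l(f^*))$, and $f$ is invertible in $L^0(M)$ exactly when $l(f)=1$. We write $f\cdot p=l(fp)$. For invertible $f$, the map $p\mapsto f\cdot p$ is a trace preserving automorphism of the projection lattice.

The first marginal of $\pi\in L^1(M\bar\otimes N)$ is the density of the functional $z\mapsto\rho(\pi(z\otimes1))$, and the second is defined likewise. Define $K$, $A_1:M\to L^1(N)$ and $A_2:N\to L^1(M)$ by
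$$K(x,y)=\rho(k(x\otimes y))=\nu(y\,A_1x)=\mu(x\,A_2y).$$
The maps $A_i$ are positive. Since $k$ is an $L^1$ limit of finite sums of elementary tensors, they are compact, and $K$ is jointly weak\* continuous on bounded sets.

**Definition 2.2.** A *generalized solution* for $k$ is a pair of invertible elements $f\in L^0(M)$, $g\in L^0(N)$ such that $(f\otimes g)^*k(f\otimes g)$ is integrable and has both marginals equal to $1$. We then call $(x,y)=(ff^*,gg^*)$ a *scaling* of $k$.

A generalized solution remains one if $f$ and $g$ are multiplied on the right by unitaries. In particular $(x^{1/2},y^{1/2})$ is a generalized solution.

**Definition 2.3.** Projections $p\in M$ and $q\in N$ form a *zero pair* if $k(p\otimes q)=0$, or equivalently $K(p,q)=0$. A zero pair is *tight* if $\mu(p)+\nu(q)=1$. We call $k$ *compatible* if

(a) $\mu(p)+\nu(q)\le1$ for every zero pair, and

(b) for every tight pair $(p,q)$ there is a tight pair $(p',q')$ with $p\wedge p'=0$ and $q\wedge q'=0$.

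We call $k$ *strictly compatible* if (a) holds and the only tight pairs are $(1,0)$ and $(0,1)$.

In (b) we have $\mu(p)+\mu(p')\le1$ and $\nu(q)+\nu(q')\le1$. The left sides add up to $2$, so both are equalities.

**Lemma 2.4.** *If $k$ has a generalized solution, then $k$ is compatible.*

*Proof.* Let $\pi=(f\otimes g)^*k(f\otimes g)$. If $(p,q)$ is a zero pair of $\pi$, then
$$0\le\rho\big(\pi((1-p)\otimes(1-q))\big)=1-\mu(p)-\nu(q).$$
Thus $\pi$ satisfies (a), and it satisfies (b) with $(p',q')=(1-p,1-q)$. The zero pairs of $k$ are the pairs $(f\cdot p,g\cdot q)$ with $(p,q)$ a zero pair of $\pi$, and this correspondence preserves traces and meets. ∎

**Definition 2.5.** Let $0<\gamma\le\theta<1$ and $0<\eta\le1$. We say that $k$ has *margin* $(\theta,\gamma,\eta)$ if $K(p,q)\ge\eta$ for all projections with $\mu(p)\ge\theta$, $\nu(q)\ge\theta$ and $\mu(p)+\nu(q)\ge1-\gamma$.

**Lemma 2.6.** *If $k$ is strictly compatible and $0<\theta<1$, then $k$ has margin $(\theta,\gamma,\eta)$ for some $\gamma$ and $\eta$.*

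*Proof.* Otherwise there are projections $p_n,q_n$ of trace at least $\theta$ with $K(p_n,q_n)\to0$ and $\liminf(\mu(p_n)+\nu(q_n))\ge1$. A weak\* cluster point $(u,v)$ consists of nonzero positive contractions with $K(u,v)=0$ and $\mu(u)+\nu(v)\ge1$. Then $(l(u),l(v))$ is a zero pair of nonzero projections whose traces add up to at least $1$, a contradiction. ∎

Suppose that $(x,y)$ is a scaling of $k$, and let $\pi=(x\otimes y)^{1/2}k(x\otimes y)^{1/2}$. Let $E$ be the joint spectral measure of $x\otimes1$ and $1\otimes y$ on $(0,\infty)^2$, and put $\kappa(B)=\rho(kE(B))$. For compact $B$ we have $\rho(\pi E(B))=\rho(k(x\otimes y)E(B))$. Hence $st\,\kappa(ds,dt)$ is a probability measure whose marginals are the distributions of $x$ and $y$. Write
$$p_s=1_{(s,\infty)}(x),\quad q_t=1_{(t,\infty)}(y),\quad F(s)=\mu(p_s),\quad G(t)=\nu(q_t).$$
Integration over $(s,\infty)\times(t,\infty)$ gives
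$$st\,K(p_s,q_t)\le F(s)\qquad\text{and}\qquad st\,K(p_s,q_t)<1.\tag{2.7}$$
Integration over $(0,s]\times(0,t]$ gives
$$1-F(s)-G(t)\le st\,\|k\|_1.\tag{2.8}$$

**Lemma 2.9.** *Suppose that $\|k\|_1\le1$, that $k$ has margin $(\theta,\gamma,\eta)$, and that $(x,y)$ is a scaling of $k$. Put $L=2/(\gamma\eta)$ and $R=L^{\lceil2/\gamma\rceil}$. If $F(s)\le1-2\theta$, then $F(Rs)<\theta$.*

*Proof.* Assume that $F(s)\le1-2\theta$ and $F(Ls)\ge\theta$, and let $t=\gamma/(2s)$. By (2.8),
$$G(t)\ge1-F(s)-\gamma/2\ge\theta.$$
By (2.7), $K(p_{Ls},q_t)<1/(Lst)=\eta$. The margin therefore forces $F(Ls)+G(t)<1-\gamma$, and so
$$F(Ls)<F(s)-\gamma/2.$$
If $F(Rs)\ge\theta$, then, $F$ being nonincreasing, this argument applies at each of $s,Ls,\dots,Rs/L$. It gives $F(Rs)<F(s)-1<0$, which is impossible. ∎

**Lemma 2.10.** *Let $k$ be strictly compatible. Suppose that $k_n\ge0$, that $k_n\to k$ in $L^1$, and that $(x_n,y_n)$ is a scaling of $k_n$. Then $k$ has a scaling $(x,y)$ such that, along a subsequence,*
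$$\pi_n:=(x_n\otimes y_n)^{1/2}k_n(x_n\otimes y_n)^{1/2}\longrightarrow(x\otimes y)^{1/2}k(x\otimes y)^{1/2}\quad\text{in }L^1.$$

*Proof.* A subscript $n$ marks objects attached to $k_n$ and $(x_n,y_n)$. Multiplying all kernels by one constant, we may assume that $\|k_n\|_1\le1$. Replacing $(x_n,y_n)$ by $(c_nx_n,c_n^{-1}y_n)$, we may assume that $1$ is a median of $x_n$, so that $F_n(1)\le\frac12\le F_n(\frac12)$.

We first show that the four sequences $x_n^{\pm1}$, $y_n^{\pm1}$ are bounded in measure. Fix $\theta\le\frac14$. By Lemma 2.6 and the $L^1$ convergence, the $k_n$ with $n$ large have a common margin $(\theta,\gamma,\eta)$. For these $n$, Lemma 2.9 gives
$$F_n(R)<\theta\qquad\text{and}\qquad F_n(1/(2R))>1-2\theta.$$
As $\theta$ is arbitrary, $x_n$ and $x_n^{-1}$ are bounded in measure. By (2.8), so is $y_n^{-1}$. Next choose $s$ with $F_n(s)\ge1-\theta$ for all $n$, and put $t=1/(\eta s)$. By (2.7) and the margin, $G_n(t)<\theta$ for large $n$. Thus $y_n$ is bounded in measure.

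Now fix $t$, write $q=1_{(t,\infty)}(y_n)$, and let $z_n$ be the first marginal of $(1\otimes q)\pi_n(1\otimes q)$. Then $\|z_n\|_1=G_n(t)$. The compression of $\pi_n$ by $1\otimes(1-q)$ has first marginal $x_n^{1/2}A_{2,n}(y_n(1-q))x_n^{1/2}$, as one sees by cutting down with $1_{(0,s]}(x_n)$ and letting $s\to\infty$. These two marginals add up to $1$, so
$$x_n^{-1}=A_{2,n}(y_n(1-q))+x_n^{-1/2}z_nx_n^{-1/2}.$$
The last term tends to $0$ in measure as $t\to\infty$, uniformly in $n$. The first term lies within $L^1$ distance $t\|k_n-k\|_1$ of the relatively compact set $A_2\{v:\|v\|\le t\}$. Hence $\{x_n^{-1}\}$ is totally bounded in $L^0(M)$, and we may assume that it converges. The identity
$$x_n-x_m=x_n(x_m^{-1}-x_n^{-1})x_m$$
shows that $x_n$ converges too. Its limit $x$ is positive and invertible. In the same way we arrange that $y_n\to y$, with $y$ positive and invertible.

The operators $\xi_n=k_n^{1/2}(x_n\otimes y_n)^{1/2}$ converge in measure to $k^{1/2}(x\otimes y)^{1/2}$, and $\xi_n^*\xi_n=\pi_n$. Since marginals are continuous on $L^1$, it remains only to show that $\xi_n$ is Cauchy in $L^2$. For $c>0$ put
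$$w_n=(1+x_n/c)^{-1/2}\otimes(1+y_n/c)^{-1/2}.$$
The operators $(x_n\otimes y_n)^{1/2}w_n$ have norm at most $c$ and converge in measure. Also $\|k_n^{1/2}-k^{1/2}\|_2^2\le\|k_n-k\|_1$ by the Powers–Størmer inequality. Thus $\xi_nw_n$ converges in $L^2$ for each $c$. Finally,
$$\|\xi_n(1-w_n)\|_2^2\le\rho(\pi_n(1-w_n^2))\le\mu\Big(\frac{x_n}{c+x_n}\Big)+\nu\Big(\frac{y_n}{c+y_n}\Big),$$
and the right side tends to $0$ as $c\to\infty$, uniformly in $n$. ∎

**Lemma 2.11.** *A strictly compatible $k$ has a scaling.*

*Proof.* By Lemma 2.10 with $k_n=\min(k,n)+1/n$, it suffices to scale kernels with $0<c\le k\le C$. For these we use Hilbert's projective metric, as in [19, Lemma 2.24] and [9].

The rays of positive invertible elements of $M$ form a complete space in this metric, and inversion is an isometry. Since $c\,\nu(y)\le A_2y\le C\,\nu(y)$ for $y\ge0$, the image of $A_2$ has projective diameter $\Delta\le2\log(C/c)$. By Birkhoff's theorem [2], $A_2$ contracts the metric by the factor $\tanh(\Delta/4)<1$. The same holds for $A_1$.

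Therefore $x\mapsto(A_2((A_1x)^{-1}))^{-1}$ fixes a ray. With $y=(A_1x)^{-1}$ we get $A_2y=\lambda x^{-1}$, and $\lambda=K(x,y)=\nu(yA_1x)=1$. The marginals $x^{1/2}(A_2y)x^{1/2}$ and $y^{1/2}(A_1x)y^{1/2}$ thus equal $1$. ∎

We next split a compatible kernel into strictly compatible pieces. The projections involved need not be orthogonal, and there may be infinitely many.

**Lemma 2.12.** *If $k$ is compatible, there are finite or infinite sequences of nonzero projections $p_i\in M$, $q_i\in N$ such that*

(1) *$\bigvee p_i=1$, $\bigvee q_i=1$, $\mu(p_i)=\nu(q_i)$ and $\sum\mu(p_i)=1$;*

(2) *$k(p_i\otimes q_j)=0$ for $i\ne j$;*

(3) *$(p_i\otimes q_i)k(p_i\otimes q_i)$ is strictly compatible over $p_iMp_i$ and $q_iNq_i$, with their normalized traces.*

*Proof.* Put $\Gamma p=l(A_1p)$, so that $(p,q)$ is a zero pair exactly when $q\le1-\Gamma p$. The map $\Gamma$ preserves arbitrary joins, and (a) says that $\nu(\Gamma p)\ge\mu(p)$. Call $p$ *critical* if equality holds. The projection $1$ is critical, as is the first member of any tight pair. If $p$ and $p'$ are critical, then
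$$\begin{aligned}\mu(p\vee p')+\mu(p\wedge p')&\le\nu(\Gamma(p\vee p'))+\nu(\Gamma(p\wedge p'))\\&\le\nu(\Gamma p\vee\Gamma p')+\nu(\Gamma p\wedge\Gamma p')=\mu(p)+\mu(p').\end{aligned}$$
The two ends agree, so $p\vee p'$ and $p\wedge p'$ are critical. By normality, arbitrary joins of critical projections are critical.

Let $p\le P$ be critical projections. Applying (b) to $(p,1-\Gamma p)$ gives a critical $p'$ with $p\wedge p'=0$ and $p\vee p'=1$. Then $p''=p'\wedge P$ is critical, $p\wedge p''=0$, and $\mu(p'')=\mu(P)-\mu(p)$. We call $p''$ a complement of $p$ in $P$.

This yields an exhaustion principle. Let $P$ be critical, and let $\mathcal C$ be a class of nonzero critical projections such that every nonzero critical projection under $P$ majorizes a member of $\mathcal C$. Then
$$P=\bigvee p_i\quad\text{with}\quad p_i\in\mathcal C,\quad\sum\mu(p_i)=\mu(P).$$
Indeed, take a maximal family of members of $\mathcal C$ under $P$ for which the trace of every finite join is the sum of the traces. It is countable. If its join were not $P$, we could adjoin a member of $\mathcal C$ lying under a complement of that join in $P$.

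We claim that every nonzero critical $P$ majorizes a minimal nonzero critical projection. If not, taking complements shows that every nonzero critical projection under $P$ majorizes another of at most half its trace. For any $\varepsilon>0$, the principle then gives $P=\bigvee p_i$ with $\mu(p_i)\le\varepsilon$ and $\sum\mu(p_i)\le1$. Since $k(p_i\otimes1)=k(p_i\otimes\Gamma p_i)$, the range projection of this operator has trace at most $\mu(p_i)^2$. The join of these range projections is $l(k(P\otimes1))$, so
$$\rho\big(l(k(P\otimes1))\big)\le\sum\mu(p_i)^2\le\varepsilon.$$
Hence $k(P\otimes1)=0$, contrary to (a). This proves the claim.

The principle now gives minimal nonzero critical projections $p_i$ with $\bigvee p_i=1$ and $\sum\mu(p_i)=1$. The projections $r_i=\Gamma p_i$ also have join $1$ and traces adding up to $1$. By subadditivity, the trace of the join of any subfamily of the $r_i$ is the sum of the traces. Put
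$$q_j=1-\bigvee_{i\ne j}r_i.$$
Then $\nu(q_j)=\nu(r_j)=\mu(p_j)$, and (2) holds. Moreover $q_j\wedge(1-r_j)=0$, while $q_i\le1-r_j$ for $i\ne j$. Thus $q_j\wedge\bigvee_{i<j}q_i=0$, and $\nu(\bigvee q_j)=\sum\nu(q_j)=1$. This proves (1).

For (3), let $p\le p_i$ and $q\le q_i$ satisfy $K(p,q)=0$ and $\mu(p)+\nu(q)\ge\mu(p_i)$. Then $q\vee(1-r_i)\le1-\Gamma p$ and $q\wedge(1-r_i)=0$, so
$$1-\mu(p)\le\nu(q)+1-\mu(p_i)\le1-\nu(\Gamma p)\le1-\mu(p).$$
Hence $p$ is critical and $\nu(q)=\mu(p_i)-\mu(p)$. By minimality, $(p,q)$ is $(p_i,0)$ or $(0,q_i)$. ∎

**Theorem 2.13.** *Assume Hypothesis 2.1. Then $k$ has a generalized solution if and only if it is compatible. The kernel $(f\otimes g)^*k(f\otimes g)$ is unique up to conjugation by unitaries of the form $u\otimes v$. If $k$ is strictly compatible, its scaling is unique up to $(x,y)\mapsto(cx,c^{-1}y)$, $c>0$.*

*Proof.* Necessity is Lemma 2.4. Let $k$ be compatible and take $p_i,q_i$ from Lemma 2.12. Lemma 2.11 gives a generalized solution $(f_i,g_i)$ in each pair of corners. Because $\mu(p_i)=\nu(q_i)$, we can multiply $f_i$ by a constant so that $\pi_i=(f_i\otimes g_i)^*k(f_i\otimes g_i)$ has marginals $p_i$ and $q_i$ with respect to $\mu$ and $\nu$.

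The projections $d_i=\bigvee_{j\le i}p_j-\bigvee_{j<i}p_j$ are orthogonal with sum $1$. By Lemma 2.12(1), $p_i\wedge\bigvee_{j<i}p_j=0$, so Kaplansky's formula shows that $d_i$ is equivalent to $p_i$. Define $d_i'$ from the $q_j$ in the same way. After multiplying $f_i$ and $g_i$ on the right by partial isometries, we have
$$f_i=f_id_i,\quad l(f_i)=p_i,\qquad g_i=g_id_i',\quad l(g_i)=q_i,$$
and $\pi_i$ has marginals $d_i$ and $d_i'$.

The series $f=\sum f_i$ and $g=\sum g_i$ converge in measure, because their tails have right supports of small trace. Since $fd_i=f_i$, we have $l(f)\ge\bigvee p_i=1$. Thus $f$ is invertible, and so is $g$. Let $\pi=(f\otimes g)^*k(f\otimes g)$. By Lemma 2.12(2), $\pi(d_i\otimes d_j')=0$ for $i\ne j$. Therefore
$$(1\otimes d_i')\pi(1\otimes d_i')=\pi_i=(d_i\otimes1)\pi(d_i\otimes1).$$
It follows that $\rho(\pi)=\sum\rho(\pi_i)=1$ and that the marginals of $\pi$ are $\sum d_i=1$ and $\sum d_i'=1$.

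For uniqueness, let $(f,g)$ and $(f',g')$ be generalized solutions with kernels $\pi$ and $\pi'$. Write $f^{-1}f'=x^{1/2}u$ and $g^{-1}g'=y^{1/2}v$ with $u,v$ unitary. Then $(x,y)$ is a scaling of $\pi$. Form the measure $\kappa$ for $\pi$ and this scaling. Both $\kappa$ and $st\,\kappa$ have the distributions of $x$ and $y$ as marginals, so
$$\int(st-1)(\arctan\log s+\arctan\log t)\,\kappa(ds,dt)=0.$$
The integrand is positive unless $st=1$. Thus $\kappa$ is carried by $\{st=1\}$, and $x\otimes y$ acts as the identity on the support of $\pi$. This gives $\pi'=(u\otimes v)^*\pi(u\otimes v)$.

It also shows that $(1_{(s,\infty)}(x),1_{[1/s,\infty)}(y))$ is a tight pair of $\pi$ for every $s$. If $k$ is strictly compatible, so is $\pi$, and then $x=c$ and $y=c^{-1}$ for a scalar $c$. Hence $f'f'^*=cff^*$ and $g'g'^*=c^{-1}gg^*$. ∎

**Lemma 2.14.** *Suppose that $k\le1$, $A_11\ge\delta$ and $A_21\ge\delta$, where $\delta>0$. Let $(x,y)$ be a scaling of $k$. If $G(t)\ge1-\delta/2$, then $\|x\|\le2/(\delta t)$. If $F(s)\ge1-\delta/2$, then $\|y\|\le2/(\delta s)$. In particular $x$ and $y$ are bounded. Moreover $x\ge\|y\|^{-1}$ and $y\ge\|x\|^{-1}$.*

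*Proof.* If $G(t)\ge1-\delta/2$, as is true for small $t$, then
$$K(p_s,q_t)=K(p_s,1)-K(p_s,1-q_t)\ge\delta F(s)/2.$$
By (2.7), $F(s)=0$ for $s>2/(\delta t)$. The bound for $y$ is symmetric. Integrating over $(0,s]\times(0,\|y\|]$ gives
$$1-F(s)\le s\|y\|K(1-p_s,1)\le s\|y\|(1-F(s)),$$
so $F(s)=1$ for $s<\|y\|^{-1}$. The last assertion is again symmetric. ∎

## 3. *DAD* Theorems for General $\alpha$ and $\beta$

In this section we assume the following.

**Hypothesis 3.1.** *$M$ and $N$ are von Neumann algebras with faithful normal semifinite traces $\mu$ and $\nu$, and $k\in M\bar\otimes N$ is positive. The elements $\alpha\in L^1(M)$ and $\beta\in L^1(N)$ are positive, have support $1$, and satisfy $\mu(\alpha)=\nu(\beta)=1$.*

Let $\varphi=\mu(\alpha\,\cdot)$ and $\psi=\nu(\beta\,\cdot)$. For $f\in L^2(M)$ put $\omega_f(z)=\mu(f^*zf)$, and likewise for $g\in L^2(N)$. In terms of slice maps, (1.2) reads
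$$f^*(\mathrm{id}\otimes\omega_g)(k)\,f=\alpha,\qquad g^*(\omega_f\otimes\mathrm{id})(k)\,g=\beta.\tag{3.2}$$
A *solution* of the *DAD* problem $(k,\alpha,\beta)$ is a pair $f\in L^2(M)$, $g\in L^2(N)$, with left and right supports $1$, which satisfies (3.2). In the commutative case this says that $x=|f|^2$ and $y=|g|^2$ solve (1.1).

For $\lambda>0$ let $e_\lambda=1_{(\lambda,\infty)}(\alpha)$ and $e'_\lambda=1_{(\lambda,\infty)}(\beta)$. These projections have finite trace and increase to $1$ as $\lambda\downarrow0$. We call $f$ *triangular* if $f\cdot e_\lambda=e_\lambda$ for all $\lambda$, and similarly for $g$ with $e'_\lambda$. If $\alpha$ and $\beta$ are central, every solution is triangular.

**Hypothesis 3.3.** *For some $\delta>0$, $(\mathrm{id}\otimes\psi)(k)\ge\delta$ and $(\varphi\otimes\mathrm{id})(k)\ge\delta$.*

Following Franks [7, Definition 11], we assign to projections the weights
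$$\alpha[p]=\int_0^\infty\mu(p\wedge e_\lambda)\,d\lambda,\qquad\beta[q]=\int_0^\infty\nu(q\wedge e'_\lambda)\,d\lambda.\tag{3.4}$$
If $p$ commutes with $\alpha$, then $\alpha[p]=\mu(\alpha p)$.

**Definition 3.5.** A zero pair $(p,q)$ of $k$ is *tight* if $\alpha[p]+\beta[q]=1$. The triple $(k,\alpha,\beta)$ satisfies the *compatibility condition* if

(a) $\alpha[p]+\beta[q]\le1$ for every zero pair, and

(b) for every tight pair $(p,q)$ there is a tight pair $(p',q')$ with $\alpha[p\wedge p']=\beta[q\wedge q']=0$.

For $\alpha=\beta=1$ this is Definition 2.3. For matrix algebras, (a) is Franks's criterion for approximate triangular scaling [7, Theorem 18].

**Lemma 3.6.** *If $(\mathrm{id}\otimes\omega)(k)$ is invertible in $M$ for one positive normal functional $\omega$, it is invertible for every faithful one. Under Hypothesis 3.3, the solutions are exactly the pairs $(a\alpha^{1/2},b\beta^{1/2})$ where $a$ and $b$ are invertible in $M$ and $N$ and $w=(a\otimes b)^*k(a\otimes b)$ satisfies*
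$$(\mathrm{id}\otimes\psi)(w)=1,\qquad(\varphi\otimes\mathrm{id})(w)=1.\tag{3.7}$$
*Such a solution is triangular exactly when $a$ and $b$ are.*

*Proof.* For the first assertion we adapt [19, Lemma 2.18]. Suppose that $(\mathrm{id}\otimes\omega_0)(k)\ge\delta>0$. The set
$$Z=\{z\in N:0\le z\le\|k\|,\ \omega_0(z)\ge\delta\}$$
is weak\* compact, so a faithful normal $\omega$ has a minimum $\delta'>0$ on it. For every normal state $\chi$ of $M$ we have $(\chi\otimes\mathrm{id})(k)\in Z$. Hence $(\mathrm{id}\otimes\omega)(k)\ge\delta'$.

If $(f,g)$ is a solution, $\omega_g$ is faithful, so $h=(\mathrm{id}\otimes\omega_g)(k)$ is invertible. By (3.2), the polar decomposition of $h^{1/2}f$ is $u\alpha^{1/2}$, and $u$ is unitary. Take $a=h^{-1/2}u$, and find $b$ in the same way. For pairs of this form, the first equation of (3.2) is $\alpha^{1/2}(\mathrm{id}\otimes\psi)(w)\alpha^{1/2}=\alpha$, and the second is analogous. These equations are equivalent to (3.7). Finally, $f\cdot e_\lambda=a\cdot e_\lambda$ and $g\cdot e'_\lambda=b\cdot e'_\lambda$. ∎

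The next lemma is a Cholesky factorization. For finite traces it is contained in Arveson's factorization theorem [1]; see also [20]. We include a proof of the form we need.

**Lemma 3.8.** *If $h\in M$ and $0<c\le h\le C$, there is a triangular $a$, invertible in $M$, with $a^*ha=1$.*

*Proof.* Enumerate the positive rationals. Let $0=E_0\le\dots\le E_m=1$ consist of $0$, $1$, and the $e_\lambda$ for the first $n$ rationals. Put $d_i=E_i-E_{i-1}$ and
$$\mathcal U_n=\sum_iE_{i-1}Md_i,\qquad V_n=\sum_i\big(1-(E_{i-1}hE_{i-1})^{-1}h\big)d_i,$$
with inverses taken in the corners. Then $V_n-1\in\mathcal U_n$ and $E_{i-1}hV_nd_i=0$. It follows that $D_n=V_n^*hV_n$ commutes with the $d_i$ and that
$$c\,d_i\le c\,d_iV_n^*V_nd_i\le d_iD_nd_i=d_ihV_nd_i\le d_ihd_i\le C\,d_i.$$
Thus $c\le D_n\le C$ and $c/C\le V_n^*V_n\le C/c$.

Give $M$ the inner product $\varphi(z_2^*hz_1)$, with norm $\|\cdot\|_h$. Since the $d_i$ commute with $\alpha$, for $z\in\mathcal U_n$ we have
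$$\varphi(z^*hV_n)=\sum_i\varphi(d_iz^*E_{i-1}hV_nd_i)=0.$$
The spaces $\mathcal U_n$ increase, so $\|V_n-V_{n'}\|_h^2=\|V_n\|_h^2-\|V_{n'}\|_h^2$ for $n'>n$. The bounded sequence $V_n$ is therefore Cauchy for $\|\cdot\|_h$. As $\varphi$ is faithful and normal, $V_n$ converges strongly to some $V\in M$.

In the limit, $V$ is bounded below, $Ve_\lambda=e_\lambda Ve_\lambda$, and $D=V^*hV$ is invertible and commutes with $e_\lambda$. This holds first for rational $\lambda$, and then for all $\lambda$ by right continuity. The element $Ve_\lambda$ is bounded below in the finite algebra $e_\lambda Me_\lambda$, hence invertible there. So $V\cdot e_\lambda=e_\lambda$. In particular $V$ has dense range and is invertible. Take $a=VD^{-1/2}$. ∎

We now pass to finite algebras. For matrices with integer spectra, a discrete form of the following construction is the reduction in [7, Section 3].

In $L^\infty(0,\infty)\bar\otimes M$, with the trace $\int\otimes\,\mu$, let $e$ be the projection $\lambda\mapsto e_\lambda$. Precisely, $e$ is the increasing limit of
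$$e^{(n)}=\sum_{j\ge1}1_{((j-1)2^{-n},\,j2^{-n}]}\otimes e_{j2^{-n}}.$$
Its trace is $\int\mu(e_\lambda)\,d\lambda=1$. Thus $\tilde M=e(L^\infty(0,\infty)\bar\otimes M)e$ carries a faithful normal tracial state $\tilde\mu$. For $z\in M$ and a projection $p\in M$, set
$$\Theta(z)=e(1\otimes z)e,\qquad\tilde p=(1\otimes p)\wedge e.$$
The map $\Theta:M\to\tilde M$ is normal, unital and completely positive. It is injective, because $\Theta(z)=0$ implies $e_\lambda ze_\lambda=0$ for dyadic $\lambda$. We have
$$\tilde\mu\circ\Theta=\varphi,\qquad\tilde\mu(\tilde p)=\alpha[p],\qquad\Theta(za)=\Theta(z)\Theta(a)\ \text{ for triangular }a\in M.\tag{3.9}$$
Each identity follows by computing with $e^{(n)}$ and passing to the limit. For the second, note that replacing $e$ by $e^{(n)}$ changes the trace of the meet by at most the trace of $e-e^{(n)}$. For the third, note that $(1\otimes a)e^{(n)}=e^{(n)}(1\otimes a)e^{(n)}$.

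Define $\tilde N,\tilde\nu,\Theta',\tilde q$ from $\beta$ in the same way, and let
$$\tilde k=(\Theta\otimes\Theta')(k)\in\tilde M\bar\otimes\tilde N.$$
This kernel satisfies Hypothesis 2.1. For positive $x\in\tilde M$ and $y\in\tilde N$, put $\varphi_x(z)=\tilde\mu(x\Theta(z))$ and $\psi_y(z)=\tilde\nu(y\Theta'(z))$. These are positive normal functionals on $M$ and $N$, and
$$\tilde K(x,y)=(\varphi_x\otimes\psi_y)(k),\qquad\tilde A_2y=\Theta\big((\mathrm{id}\otimes\psi_y)(k)\big).\tag{3.10}$$

**Lemma 3.11.** *The triple $(k,\alpha,\beta)$ satisfies the compatibility condition if and only if $\tilde k$ is compatible.*

*Proof.* If $(p,q)$ is a zero pair of $k$, then $(\tilde p,\tilde q)$ is a zero pair of $\tilde k$. Conversely, let $(P,Q)$ be a zero pair of $\tilde k$, and let $p$ and $q$ be the supports of $\varphi_P$ and $\psi_Q$. The support of $\varphi_P\otimes\psi_Q$ is $p\otimes q$, so (3.10) gives $k(p\otimes q)=0$. From $\varphi_P(1-p)=0$ we get $P\le1\otimes p$, that is, $P\le\tilde p$. Similarly $Q\le\tilde q$.

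By (3.9), the two conditions (a) are therefore equivalent. When they hold, the tight pairs of $\tilde k$ are exactly the pairs $(\tilde p,\tilde q)$ with $(p,q)$ tight. Since $\tilde\mu(\tilde p\wedge\tilde p')=\alpha[p\wedge p']$, and likewise for $\beta$, the conditions (b) are equivalent as well. ∎

We can now prove the main result.

**Theorem 3.12.** *Assume Hypotheses 3.1 and 3.3.*

(1) *The DAD problem $(k,\alpha,\beta)$ has a triangular solution if and only if $(k,\alpha,\beta)$ satisfies the compatibility condition.*

(2) *It has a solution if and only if $(k,u\alpha u^*,v\beta v^*)$ satisfies the compatibility condition for some unitaries $u\in M$ and $v\in N$.*

(3) *Every solution has the form $(a\alpha^{1/2},b\beta^{1/2})$, where $a$, $b$ and their inverses are bounded.*

*Proof.* Part (3) is in Lemma 3.6. Let $a$ and $b$ be invertible and triangular, so that their inverses are triangular too, and put $w=(a\otimes b)^*k(a\otimes b)$. By (3.9), $\Theta(a)$ and $\Theta'(b)$ are invertible and
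$$(\Theta(a)\otimes\Theta'(b))^*\,\tilde k\,(\Theta(a)\otimes\Theta'(b))=(\Theta\otimes\Theta')(w).$$
The marginals of the right side are $\Theta((\mathrm{id}\otimes\psi)(w))$ and $\Theta'((\varphi\otimes\mathrm{id})(w))$. As $\Theta$ and $\Theta'$ are injective, (3.7) holds exactly when $(\Theta(a),\Theta'(b))$ is a generalized solution for $\tilde k$. Necessity in (1) now follows from Lemmas 3.6, 2.4 and 3.11.

Conversely, assume the compatibility condition. By Lemma 3.11 and Theorem 2.13, $\tilde k$ has a scaling $(x,y)$. Hypothesis 3.3 and (3.10) show that Lemma 2.14 applies to a multiple of $\tilde k$. Hence $x$ and $y$ are bounded, with bounded inverses. Put $h=(\mathrm{id}\otimes\psi_y)(k)$. Then
$$h\ge\delta/\|y^{-1}\|\qquad\text{and}\qquad x^{-1}=\tilde A_2y=\Theta(h).$$
Lemma 3.8 gives an invertible triangular $a$ with $a^*ha=1$. By (3.9), $\Theta(a)^*x^{-1}\Theta(a)=1$, so $x^{-1/2}\Theta(a)$ is unitary. In the same way there is an invertible triangular $b$ with $y^{-1/2}\Theta'(b)$ unitary. Thus $(\Theta(a),\Theta'(b))$ is a generalized solution for $\tilde k$, and (3.7) holds. This proves (1).

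If $(f,g)$ solves $(k,u\alpha u^*,v\beta v^*)$, then $(fu,gv)$ solves $(k,\alpha,\beta)$. With (1), this gives sufficiency in (2). Conversely, let $(f,g)=(a\alpha^{1/2},b\beta^{1/2})$ solve $(k,\alpha,\beta)$. Lemma 3.8, applied to $a^*a$, gives a triangular $a_1$ such that $u=aa_1$ is unitary. Then
$$(fu^*)\cdot(ue_\lambda u^*)=a\cdot e_\lambda=u\cdot e_\lambda=ue_\lambda u^*.$$
Choose $v$ likewise. Then $(fu^*,gv^*)$ is a triangular solution of $(k,u\alpha u^*,v\beta v^*)$, and (1) applies. ∎

**Corollary 3.13.** *Let $(S,\mu)$ and $(T,\nu)$ be finite measure spaces, and let $\alpha,\beta$ be integrable and positive almost everywhere. Let $k\in L^\infty(S\times T)$ be nonnegative, with row and column integrals essentially bounded away from zero. Then (1.1) has a positive integrable solution if and only if $(k,\alpha,\beta)$ satisfies the compatibility condition of [19, Definition 2.13]. For every such solution, $x/\alpha$ and $y/\beta$ lie between positive constants.*

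*Proof.* Both conditions include $\int\alpha=\int\beta$, and we normalize this number to $1$. Hypothesis 3.3 holds by Lemma 3.6. In the commutative case, (b) forces $(p',q')=(1-p,1-q)$. So Definition 3.5 says that whenever $k$ vanishes on $I\times J$, we have $\int_I\alpha+\int_J\beta\le1$, with equality only if $k$ also vanishes on $(S\setminus I)\times(T\setminus J)$. This is the condition in [19], except that the cases where $I$ or $J$ has full measure are omitted there. In those cases the lower bound makes the other set null, so they impose nothing. Apply Theorem 3.12. ∎

Thus, in the numbering of [19], Hypothesis 3.8 can be deleted from Theorem 3.9, and Hypothesis 3.6 can be replaced by Hypothesis 2.15.

*Remark* 3.14. The unitaries in Theorem 3.12(2) are needed. Let $\epsilon_1,\epsilon_2$ be the standard basis of $\mathbb C^2$, let $k$ project onto the span of $\epsilon_1\otimes\epsilon_2$ and $\epsilon_2\otimes\epsilon_1$, and let $\alpha=\beta=\operatorname{diag}(\frac23,\frac13)$. If $p$ projects onto $\epsilon_1$, then $(p,p)$ is a zero pair of total weight $\frac43$. Yet $f=\alpha^{1/2}$, with $g$ the interchange of $\epsilon_1$ and $\epsilon_2$, is a solution.

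On $\ell^2\otimes\ell^2$, Hypothesis 3.3 excludes trace class kernels. It can be removed if $f$ and $g$ are allowed to be arbitrary upper triangular infinite matrices. Their columns are finitely supported, so each entry of $(f\otimes g)^*k(f\otimes g)$ is a finite sum.

**Theorem 3.15.** *Let $k$ be a bounded positive operator on $\ell^2\otimes\ell^2$. Let $\alpha$ and $\beta$ be diagonal operators of trace $1$ with positive nonincreasing entries. Then $(k,\alpha,\beta)$ satisfies the compatibility condition if and only if there are upper triangular matrices $f$ and $g$, with nonzero diagonal entries, such that $\pi=(f\otimes g)^*k(f\otimes g)$ is the matrix of a trace class operator with partial traces $\alpha$ and $\beta$.*

*Proof.* By Lemma 3.11 and Theorem 2.13, the compatibility condition holds exactly when $\tilde k$ has a scaling. Here $e_\lambda$ projects onto finitely many initial coordinates, and $L^0(\tilde M)$ consists of the measurable functions $\lambda\mapsto x(\lambda)\in B(e_\lambda\ell^2)$. A pair $(x,y)$ of positive definite matrix functions is a scaling exactly when
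$$h=\int_0^\infty\operatorname{Tr}_2\big(k(1\otimes y(\lambda))\big)\,d\lambda\ \text{ converges entrywise},\qquad e_\lambda he_\lambda=x(\lambda)^{-1}\ \text{ a.e.},\tag{3.16}$$
and the same holds with the two factors interchanged. The integrand is positive semidefinite, so the convergence is absolute.

If (3.16) holds, the finite sections of $h$ are positive definite. The Gram–Schmidt process gives an upper triangular $a$ with $a^*ha=1$, and then $x(\lambda)=ae_\lambda a^*$. Similarly $y(\lambda)=be'_\lambda b^*$. Thus every scaling has this form, with $a$ and $b$ upper triangular with nonzero diagonal entries.

For any pair of this form, put $f=a\alpha^{1/2}$ and $g=b\beta^{1/2}$, and let $g_j$ be the columns of $g$. The integral in (3.16) equals $\sum_j\operatorname{Tr}_2(k(1\otimes g_jg_j^*))$. Condition (3.16) says that this series converges and $a^*ha=1$, that is, $f^*hf=\alpha$. Equivalently,
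$$\sum_j\pi_{ij,i'j}=\alpha_{ii'}\qquad\text{for all }i,i'.$$
The interchanged condition gives the other partial trace. Finally, a positive semidefinite matrix with summable diagonal is the matrix of a trace class operator. ∎

## 4. Verifying the Compatibility Condition

The compatibility condition involves $k$ only through its null space. In Theorems 2.13, 3.12 and 3.15, solvability therefore passes from $k$ to any other kernel which has the same null space and meets the hypotheses. We give two direct tests, modelled on Theorem 4.11 and Corollary 4.15 of [19].

**Proposition 4.1.** *Assume Hypothesis 3.1 with $(N,\nu,\beta)=(M,\mu,\alpha)$. Suppose that $k(p\otimes p)\ne0$ for every projection $p\ne0$, and that $(q,p)$ is a zero pair whenever $(p,q)$ is. Then $(k,\alpha,\alpha)$ satisfies the compatibility condition.*

*Proof.* If $(p,q)$ is a zero pair, so is $(p\wedge q,p\wedge q)$, and hence $p\wedge q=0$. Thus $\mu(p\wedge e_\lambda)+\mu(q\wedge e_\lambda)\le\mu(e_\lambda)$, and integration gives (a). For (b), take $(p',q')=(q,p)$. ∎

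**Corollary 4.2.** *Let $k(s,t)$, $0\le s,t\le1$, be a continuous family of positive semidefinite operators on $\mathbb C^d\otimes\mathbb C^d$, with $k(s,s)$ positive definite for all $s$. Let $\alpha$ be an integrable, almost everywhere positive definite $d\times d$ matrix function with $\int\operatorname{Tr}\alpha=1$. Then the DAD problem $(k,\alpha,\alpha)$ over $M=N=L^\infty([0,1];M_d(\mathbb C))$ has a triangular solution.*

*Proof.* There are $c,\varepsilon>0$ with $k(s,t)\ge c$ for $|s-t|\le\varepsilon$. By Lemma 3.6, Hypothesis 3.3 holds.

Let $(p,q)$ be a zero pair with $p\ne0$ and $q\ne0$, and let $I$ and $J$ be the closed essential supports of the functions $p$ and $q$. They are nonempty, and they are disjoint because $k\ge c$ near the diagonal. By connectedness they miss a nonempty open set. Hence
$$\alpha[p]+\alpha[q]\le\int_{I\cup J}\operatorname{Tr}\alpha<1.$$
So (a) holds, and a tight pair has the form $(p,0)$ or $(0,q)$. For these, (b) holds with $(0,1)$ or $(1,0)$. Apply Theorem 3.12. ∎

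## 5. Size of Solutions and Dependence of Solutions on $k$

We return to Hypothesis 2.1. Central marginals, and in particular those in (1.1), are covered by using the traces $\mu(\alpha\,\cdot)$ and $\nu(\beta\,\cdot)$. Write $\operatorname{cond}(x)=\|x\|\,\|x^{-1}\|$.

For matrices with zeros, bounds which depend on the dimension and on the least positive entry are given in [13], and arguments with gaps between ordered scaling factors are familiar in that setting. Bounds for matrices and operators under a spectral gap assumption appear in [16]. See [12] for robust expansion conditions in matrix scaling. The following estimate depends only on a margin.

**Theorem 5.1.** *Assume Hypothesis 2.1, with $k\le1$, $A_11\ge\delta$ and $A_21\ge\delta$ for some $\delta>0$. Then $k$ is strictly compatible if and only if it has margin $(\delta/4,\gamma,\eta)$ for some $\gamma$ and $\eta$. For any such margin, every scaling of $k$ satisfies*
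$$\max\{\operatorname{cond}(x),\operatorname{cond}(y)\}\le\|x\|\,\|y\|\le\Big(\frac2{\gamma\eta}\Big)^{3/\gamma}.$$

*Proof.* One implication is Lemma 2.6. For the other, let $(p,q)$ be a zero pair with $p\ne0$ and $q\ne0$. From
$$0=K(p,q)\ge\mu(p)(\delta-1+\nu(q))$$
we get $\nu(q)\le1-\delta$, and likewise $\mu(p)\le1-\delta$. If $\mu(p)+\nu(q)\ge1$, both traces are at least $\delta$, contrary to the margin.

The first inequality follows from Lemma 2.14. For the second, take $s>2/(\delta\|y\|)$. By Lemma 2.14, $F(s)<1-\delta/2$. Lemma 2.9 then gives $F(Rs)<\delta/4$. With $t=\delta/(4Rs)$, inequality (2.8) gives $G(t)\ge1-\delta/2$. By Lemma 2.14 again, $\|x\|\le8Rs/\delta^2$. Letting $s$ decrease to $2/(\delta\|y\|)$, we obtain
$$\|x\|\,\|y\|\le16R/\delta^3.$$
Since $\gamma\le\delta/4\le1/4$, the right side is at most $L^3R\le L^{2/\gamma+4}\le L^{3/\gamma}$. ∎

*Remark* 5.2. Remark 5.11 of [19] concerns compatible, indecomposable kernels as in Corollary 3.13. These are strictly compatible for the measures $\alpha\mu$ and $\beta\nu$. The question there is to prove directly, with explicit constants, that $\kappa_1\le x_\varepsilon\le\kappa_2$ for $0<\varepsilon\le1$. Here $\alpha/x_\varepsilon$ is the first factor of the solution for $k+\varepsilon$, and $\int x_\varepsilon\,d\mu=1$.

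Normalize so that $k\le1$ and $\int\alpha=\int\beta=1$. Take $\delta$ as in Hypothesis 3.3, and let $k$ have margin $(\delta/8,\gamma,\eta)$. Theorem 5.1 applies to $(k+\varepsilon)/2$ with $\delta/2$ and $\eta/2$ in place of $\delta$ and $\eta$. Hence one may take
$$\kappa_1=\frac1{C\mu(S)},\qquad\kappa_2=\frac C{\mu(S)},\qquad C=\Big(\frac4{\gamma\eta}\Big)^{3/\gamma}.$$

The exponent in Theorem 5.1 has the correct order, even for nonnegative matrices and fixed $\delta$.

**Proposition 5.3.** *Let $n\ge4$, $\gamma=1/(6(n-2))$ and $0<\eta\le8\gamma^3$. There is a kernel on $n$ points which satisfies the hypotheses of Theorem 5.1 with $\delta=\frac13$, has margin $(\delta/4,\gamma,\eta)$, and whose scalings satisfy*
$$\max\{\operatorname{cond}(x),\operatorname{cond}(y)\}\ge\Big(\frac2{\gamma\eta}\Big)^{1/(60\gamma)}.$$

*Proof.* Put $h=2\gamma$ and $\tau=\eta/h^2$, so that $\tau\le h\le\frac16$. Let $\mu=\nu$ give mass $m_1=m_n=\frac13$ to the end points of $\{1,\dots,n\}$ and mass $m_i=h$ to the other points. Let $k_{ij}=1$ for $j\ge i$, $k_{i,i-1}=\tau$, and $k_{ij}=0$ otherwise. The first row and the last column consist of ones, so we may take $\delta=\frac13$.

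Let $I$ and $J$ be nonempty sets, $i=\min I$ and $j=\max J$. If $j\le i-2$, they are disjoint and both miss $i-1$, so $\mu(I)+\nu(J)\le1-h<1-\gamma$. Otherwise $K(1_I,1_J)\ge\tau h^2=\eta$. This gives the margin.

For a scaling $(x,y)$, the matrix $P_{ij}=m_im_jx_ik_{ij}y_j$ has $i$th row sum and $i$th column sum equal to $m_i$. Therefore
$$P_{i+1,i}=\sum_{r>i\ge c}P_{rc}=\sum_{r\le i<c}P_{rc}\ge P_{i,i+1},$$
that is, $\tau x_{i+1}y_i\ge x_iy_{i+1}$. Multiplying over $i$ gives $\operatorname{cond}(x)\operatorname{cond}(y)\ge\tau^{-(n-1)}$. The result follows, since $2/(\gamma\eta)=4/(\tau h^3)\le\tau^{-5}$ and $n-1\ge1/(6\gamma)$. ∎

Our last result needs no upper or lower bound on the kernels.

**Corollary 5.4.** *Assume Hypothesis 2.1 with $k$ strictly compatible, and let compatible kernels $k_n\ge0$ converge to $k$ in $L^1$. For any scalings $(x_n,y_n)$ of $k_n$ and $(x,y)$ of $k$,*
$$(x_n\otimes y_n)^{1/2}k_n(x_n\otimes y_n)^{1/2}\longrightarrow(x\otimes y)^{1/2}k(x\otimes y)^{1/2}\quad\text{in }L^1.$$

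*Proof.* By Theorem 2.13, the right side does not depend on the choice of $(x,y)$. By Lemma 2.10, every subsequence of the left side has a further subsequence converging to it. ∎
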